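\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage[vlined,linesnumbered,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\na}[1]{\|#1\|_\alpha}

\begin{document}

\title{\LARGE\bf Minimum-violation Planning with Convergence at Every Priority Level for Holonomic and Dubins Vehicles in Polyhedral Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sampling-based planning for a vehicle that must reach a goal while minimizing, in lexicographic order, its violation of any number of classes of safety rules and then its travel time. The MVRRT$^*$ algorithm was claimed to converge almost surely to the optimal trajectory. We show that this claim is false for every connection radius, and we obtain convergence by minimizing a weighted sum whose weights depend on the number $n$ of samples. Our results concern polyhedral environments, labels that depend on position, and rules given by finite automata. For a holonomic vehicle in $\Real^d$ with all pairs of samples connected, the $j$-th cost converges almost surely at rate $(\log n/n)^{1/(d2^{j-1})}$, and the trajectory approaches the optimal set in bounded variation norm at a polynomial rate. In this setting we also determine exactly which weights converge in probability on all instances. For a Dubins car with a deadline we prove polynomial rates with instance-dependent exponents, and convergence under a single universal choice of weights. No uniqueness, clearance or error bound is assumed.
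\end{abstract}

\section{Introduction}

An autonomous car that finds its lane blocked has to decide which rule of the road to give up. Crossing the center line is better than mounting the sidewalk, and arriving early justifies neither. A planner for such a car should respect the whole ranking, including the lower priorities that decide between maneuvers of equal safety.

Minimum-violation planning expresses the ranking as a lexicographically ordered \emph{level of unsafety}. It was developed for finite transition systems in~\cite{tumova}. Reyes Castro et al.~\cite{source} combined it with the sampling-based methods of~\cite{kf} in the algorithm MVRRT$^*$. Their main result, \cite[Thm.~16]{source}, comes with a sketch of proof. It asserts that the lexicographically best trace through the samples converges almost surely, in bounded variation norm, to the optimal trajectory. Wongpiromsarn et al.~\cite{wstf} state a similar result for the cost vector under propositional rules, with exactly optimized local connections, and derive it from the theory for a single cost. That theory has been revised~\cite{solovey} and supplied with rates~\cite{fmt}.

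Recent work shows that several costs raise a separate difficulty. Razzaq et al.~\cite{razzaq} observe that sampled trajectories rarely tie, so that a strict comparison ignores the lower priorities. They introduce tolerances and prove near-optimality for two Lipschitz objectives under general dynamics. For three objectives they show that this selection rule can fail. Their Pareto planner then produces a set containing a good trajectory, but does not single it out. The branch-and-bound method of~\cite{risk} certifies, for Lipschitz objectives, a gap at each level relative to a relaxation of the preceding levels. Penlington et al.~\cite{penlington} use weighted sums with diverging ratios, as we do. They prove convergence to stationary points of the top rule and leave open sufficient conditions for reaching the lexicographic optimum.

Our concern is convergence to the exact optimum at all levels, for any number of levels. We first give a counterexample to~\cite[Thm.~16]{source} with two rules, no obstacles and a unique optimum (Prop.~\ref{prop:false}). We then prove its conclusion, together with rates for the trajectory and for every cost, for a planner that minimizes a suitably weighted sum (Thm.~\ref{thm:main}). We know of no earlier guarantee of this kind for a sampling-based planner with three or more levels. The theorem covers holonomic vehicles, and Dubins cars with a deadline, in polyhedral environments whose labels depend on position. It is thus narrower in its dynamics than the claim in~\cite{source} or the results in~\cite{razzaq}. The rates are polynomial when all pairs of samples are connected. For holonomic vehicles the radius of~\cite{source} also suffices, with logarithmic rates. Finally, for holonomic vehicles with all pairs connected, we give a necessary and sufficient condition on the weights. It shows that no weights that converge on all instances can improve our exponent for the travel time by a factor of two once there are three levels (Thm.~\ref{thm:sharp}).

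Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:problem} states the problem. The algorithm is given in Sec.~\ref{sec:alg} and analyzed in Sec.~\ref{sec:analysis}. The examples of Sec.~\ref{sec:examples} prove the negative results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamical Systems and Durational Kripke Structures}

We consider two vehicles with position $\xi$ and a measurable control satisfying $|u|\le1$:
\begin{itemize}
\item[(H)] the holonomic vehicle, $x=\xi\in\Real^d$, $d\ge2$, with $\dot\xi=u$;
\item[(D)] the Dubins car, $x=(\xi,\theta)$, $\xi\in\Real^2$, with $\dot\xi=(\cos\theta,\sin\theta)$ and $\dot\theta=u$.
\end{itemize}
Shortest trajectories of (D) between given states exist and consist of at most three unit-radius arcs and straight segments~\cite{dubins}.

\begin{definition}[Polyhedral Environment]
Finitely many hyperplanes, called walls, divide the space of positions into open convex cells. Some bounded cells are free, and each free cell has a label in $2^\Pi$, where $\Pi$ is a finite set of atomic propositions. Some free cells are goal cells. The initial state $s_{init}$ lies in a free cell that is not a goal cell.
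\end{definition}

Polyhedral lanes and obstacles, convex or not, are brought into this form by extending their facets. A trajectory $x$ on $[0,T]$ is \emph{regular} if it lies in free cells except at finitely many times in $(0,T)$, at each of which it is on exactly one wall and passes to the other side. For (D) the heading must not be parallel to that wall. The successive distinct labels and the times spent under them form the \emph{timed word} $(\ell_0,\Delta_0),\dots,(\ell_m,\Delta_m)$ of $x$.

To compare trajectories we rescale time linearly to $[0,1]$ and lift headings continuously to $\Real$. As in~\cite{kf}, $\|x\|_{BV}$ is $\int_0^1|x|$ plus the total variation of $x$.

\begin{definition}[Durational Kripke Structure]
A durational Kripke structure $\K$ is a finite directed graph on states in free cells, including $s_{init}$. Each edge carries a regular trajectory between its ends, and hence a duration and a timed word.
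\end{definition}

Unlike~\cite{source}, we allow several label changes on an edge.

\subsection{Finite Automata with Costs}

There are $K\ge2$ cost levels, the last of which is time.

\begin{definition}[Cost Automaton]
A cost automaton $\A$ is a nondeterministic finite automaton over $2^\Pi\times2^\Pi$, with sets of initial and accepting states. Each state $q$ has a rate $w(q)\in\Real^K_{\ge0}$ with $w_K(q)=1$. Each transition has a toll in $\Real^K_{\ge0}$ with last coordinate $0$. A run $q_0,\dots,q_m$ over a timed word moves from $q_i$ to $q_{i+1}$ on reading $(\ell_i,\ell_{i+1})$. Its cost is $\sum_i\Delta_iw(q_i)$ plus the sum of its tolls.
\end{definition}

A \emph{plan} is a regular trajectory from $s_{init}$ to a goal cell, together with a run from an initial to an accepting state. For (D) we also require $T<\bar T$, where $\bar T$ is a given deadline. We write $x$ for the plan and $J(x)\in\Real^K$ for its cost.

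\subsection{Level of Unsafety}

In~\cite{source} a rule is a finite automaton with a weight. Its level of unsafety is that weight times the least total duration of letters whose erasure leaves an accepted word. These levels are added within each of $K-1$ priority classes.

This is a special case of the model above. For each rule, record the state of its automaton, the last letter kept, and whether the current letter is erased. Let the rate be the rule's weight during erased letters, and take the product over all rules. The rules choose their erasures independently, so one run is best in all coordinates at once. Minimizing any positively weighted sum over runs therefore gives exactly the level of unsafety, followed by $T$. Tolls express the charges per lane change used in~\cite{source,wstf}.

\subsection{Error Bounds}\label{sec:tools}

We use Hoffman's theorem~\cite{hoffman}: the distance to a nonempty polyhedron $\{y:Ay\le a\}$ is at most a constant times $|(Ay-a)^+|$.

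For (D) we use sets and functions definable in the real field with restricted analytic functions, called \emph{definable} below. They include polynomials and the restrictions of $\sin$ and $\cos$ to bounded intervals, and are closed under first-order definitions. Two facts are needed~\cite{vdm}.
\begin{itemize}
\item[(S1)] A positive definable function $r$ on $(0,1)$ satisfies $r(\eps)>\eps^p$ for some $p$ and all small $\eps$.
\item[(S2)] (\L ojasiewicz) If $f,g$ are continuous and definable on a compact set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^{1/p}$ for some $C,p>0$.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

An \emph{instance} consists of a vehicle, an environment, a cost automaton, a deadline in case (D), and a sampling domain $\Sp$. The domain is a box containing the free cells, times the circle of headings for (D). We always assume that a plan exists. Optimal trajectories usually touch walls, so we state the problem in terms of limits of plans.

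\begin{problem}\label{prob:cont}
Let $V$ be the closure of the set of costs of all plans. Find the lexicographic minimum $v^*$ of $V$, and a trajectory in the set $X^*$ of uniform limits of plans whose costs tend to $v^*$.
\end{problem}

In particular, an optimal trajectory may slide along a wall at the rate of the side from which it is approached. On a Kripke structure, \cite[Prob.~9]{source} again asks for the lexicographic minimum. We solve the following problem instead.

\begin{problem}\label{prob:disc}
Given $\K$, an integer $n$ and weights $\alpha\in\Real^K_{>0}$, find a plan along the edges of $\K$ that minimizes
\begin{enumerate}[(i)]
\item $\alpha\cdot J$, in case (H);
\item $\alpha\cdot J$ plus the number of edges used, in case (D), subject to $\sum_e(\lfloor n\Delta_e/\bar T\rfloor+1)\le n$, where $\Delta_e$ are the durations of these edges.
\end{enumerate}
\end{problem}

The constraint in (ii) implies $T<\bar T$.

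\section{Algorithm}\label{sec:alg}

\subsection{Weighted Product Automaton}

We use the product construction of~\cite{tumova,source}, with scalar weights.

\begin{definition}[Product Automaton]
The states of the product are the pairs $(s,q)$ of a state of $\K$ and a state of $\A$. There is an arc from $(s,q)$ to $(s',q')$ if $\A$ has a run from $q$ to $q'$ over the timed word of an edge $(s,s')$. Its weight is the least $\alpha$-weighted cost of such a run. For (D), each weight is increased by $1$, and states also carry a counter in $\{0,\dots,n\}$, initially $0$, which the edge $e$ advances by $\lfloor n\Delta_e/\bar T\rfloor+1$.
\end{definition}

The label does not change at a state of $\K$, so runs concatenate and their costs add. Hence Prob.~\ref{prob:disc} is solved by a shortest path from the pairs $(s_{init},q)$ with $q$ initial to the pairs $(s,q)$ with $s$ in a goal cell and $q$ accepting.

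\subsection{Incremental Construction}

Alg.~\ref{alg} uses four procedures.

\subsubsection{Sampling} ${\tt Sample}$ draws an independent uniform state from $\Sp$. Samples outside the free cells are counted and discarded.

\subsubsection{Near states} At iteration $n$, ${\tt Near}(s)$ returns the earlier states within distance $r_n$ of $s$. The radii are nonincreasing, and $r_n=\infty$ connects all pairs.

\subsubsection{Steering} ${\tt Steer}(s,s')$ computes a shortest trajectory from $s$ to $s'$, ignoring the environment. It returns this trajectory and its timed word if it is regular, and fails otherwise.

\subsubsection{Searching} ${\tt Search}$ solves Prob.~\ref{prob:disc} with the current weights $\alpha=\alpha(n)$, breaking ties arbitrarily.

\begin{algorithm}[h]
\small
$\K\leftarrow$ the single state $s_{init}$\;
\For{$n=1,2,\dots$}{
 $s\leftarrow{\tt Sample}$\;
 \If{$s$ lies in a free cell}{
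  add $s$ to $\K$\;
  \For{$s'\in{\tt Near}(s)$}{
   add each of ${\tt Steer}(s',s)$, ${\tt Steer}(s,s')$ that succeeds\;
  }
 }
 $x_n\leftarrow{\tt Search}(\K,n,\alpha(n))$\;
}
\caption{Weighted minimum-violation planning}\label{alg}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

Positive constants $c,C$ may change from line to line. They may depend on the instance and on the parameter $\gamma$ below, but not on $n$, $\alpha$ or the plan under consideration. Let $\mu$ be Lebesgue measure and $\zeta_d$ the volume of the unit ball. Formulas for $r_n$ and $\alpha(n)$ need only hold for large $n$. Put
\[
\na{v}=\sum_{j=1}^K\alpha_j|v_j|,\qquad
B(\alpha)=\sum_{j=1}^{K-1}\frac{\alpha_{j+1}^2}{\alpha_j}.
\]

\begin{theorem}\label{thm:main}
For every polyhedral instance that admits a plan, $v^*$ exists and $X^*\ne\emptyset$. In each of the following cases, almost surely, for all large $n$ and all $j\le K$,
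\[
|J_j(x_n)-v_j^*|\le\frac{C}{\alpha_j},\qquad
\dist_{BV}(x_n,X^*)\le\frac{C}{\alpha_K^{\nu}}.
\]
\begin{enumerate}[(i)]
\item Vehicle (H), with $r_n=\infty$, $\nu=1/2$ and
\[\alpha_j=(n/\log n)^{1/(d2^{j-1})}.\]
\item Vehicle (H), with $r_n=\gamma(\log n/n)^{1/d}$, where $\gamma>2(\mu(\Sp)/(d\zeta_d))^{1/d}$, $\nu=1/2$ and
\[\alpha_j=(\log n)^{1/(d2^{j})}.\]
\item Vehicle (D) with its deadline, with $r_n=\infty$ and $\alpha_j=n^{\rho^j}$, where either $\rho\in(0,\rho_0]$ is fixed or $\rho=1/\log\log n$. Here $\rho_0,\nu>0$ depend on the instance.
\end{enumerate}
\end{theorem}

The range of $\gamma$ in (ii) is that of~\cite{fmt} and contains the range in~\cite{source}. The next theorem shows that the halving of exponents in (i) is forced for weighted sums.

\begin{theorem}\label{thm:sharp}
Fix $d,K\ge2$, vehicle (H), $r_n=\infty$ and deterministic weights $\alpha(n)\in\Real_{>0}^K$. Then $J(x_n)\to v^*$ in probability on every polyhedral instance that admits a plan if and only if
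\begin{equation}\label{eq:iff}
\alpha_1n^{-1/d}+B(\alpha)=o(\alpha_K).
\end{equation}
If \eqref{eq:iff} holds and $K\ge3$, there is an instance on which $n^{1/(d2^{K-2})}|J_K(x_n)-v_K^*|\to\infty$ in probability.
\end{theorem}

Weights in geometric progression have $\alpha_{K-1}^2/\alpha_{K-2}=\alpha_K$. For $K\ge3$ they violate \eqref{eq:iff}, however fast their ratio grows.

The proofs first reduce all plans to finitely many finite-dimensional families, in a way that does not depend on $\alpha$. They then bound how much the lower levels can gain from a small loss at a higher level. The negative parts of Thm.~\ref{thm:sharp} are proved in Sec.~\ref{sec:necessity}.

\subsection{Routes}

A \emph{mode} is a pair $m=(U,q)$ of a free cell and a state of $\A$, with rate $w(m)=w(q)$. Let $M$ be the number of modes. A \emph{route} is a sequence of modes $m_i=(U_i,q_i)$, $0\le i\le L$, from the initial cell and an initial state to a goal cell and an accepting state, in which consecutive cells share a facet. If their labels agree then $q_{i+1}=q_i$. Otherwise the route specifies a transition from $q_i$ to $q_{i+1}$ on these labels. Every plan follows a route.

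Structural bounds on optimal paths are classical for planar weighted regions~\cite{mp} and for a Dubins car among polygons~\cite{jc}. To handle automata and all weights at once, we use an induction familiar from the theory of Zimin words. The symbol $\succeq$ denotes the lexicographic order.

\begin{lemma}\label{lem:word}
Every sequence of at least $2^M$ modes has positions $a<b$ with $m_a=m_b$ and $w(m_i)\succeq w(m_a)$ for $a\le i\le b$.
\end{lemma}
\begin{proof}
Use induction on the number of available modes, the case of one mode being clear. Take an occurring mode of lexicographically least rate. If it occurs twice we are done. Otherwise one side of its occurrence has at least $2^{M-1}$ terms and uses at most $M-1$ modes.
\end{proof}

Let $G$ be a finite set of lexicographically positive vectors that contains all rates, all nonzero tolls and all lexicographically positive differences of rates. Let $\Gamma$ be the closed convex cone of nonnegative combinations of $G$.

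\begin{lemma}\label{lem:cone}
If $\alpha_{j+1}\le c\alpha_j$ for all $j<K$, with $c$ small enough in terms of $G$, then $\na{g}\le3\,\alpha\cdot g$ for all $g\in\Gamma$. If $W$ is compact and $W\subseteq V\subseteq W+\Gamma$, then $v^*$ exists and is the lexicographic minimum of $W$.
\end{lemma}
\begin{proof}
Let $g_i>0$ be the first nonzero coordinate of $g\in G$. For small $c$ we have $\sum_{j>i}\alpha_j|g_j|\le\alpha_ig_i/2$. This gives the inequality on $G$, and subadditivity extends it to $\Gamma$. The second claim holds because $g\succeq0$ on $\Gamma$.
\end{proof}

\subsection{The Holonomic Vehicle}

Call a route $\sigma$ \emph{short} if it has fewer than $2^M$ modes. There are finitely many short routes. Let $F_i$ be the closed common facet of $U_{i-1}$ and $U_i$, and let $b^\sigma$ be the total toll. For $y=(y_0,\dots,y_{L+1})$ in the polytope
\[
P^\sigma=\{s_{init}\}\times F_1\times\dots\times F_L\times\overline{U_L},
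\]
define
\[
f^\sigma(y)=b^\sigma+\sum_{i=0}^L|y_{i+1}-y_i|\,w(m_i).
\]

\begin{lemma}\label{lem:reduce}
(a) For every plan $x$ there are a short route $\sigma$, times $0=t_0<\dots<t_{L+1}=T$ and $g\in\Gamma$ such that $y=(x(t_i))_i\in P^\sigma$ and
\begin{equation}\label{eq:decomp}
J(x)=f^\sigma(y)+g+\sum_i\eta_iw(m_i),
\end{equation}
where $\eta_i=t_{i+1}-t_i-|y_{i+1}-y_i|\ge0$.

(b) For every short $\sigma$, $y\in P^\sigma$ and $\eps\in(0,1]$ there are $2L+1$ balls of radius $c\eps$, lying within $C\eps$ of $y_1,y_1,\dots,y_L,y_L,y_{L+1}$ respectively, with the following property. Each unit-speed polygon from $s_{init}$ through one point of each ball is a plan with route $\sigma$, and its cost is within $C\eps$ of $f^\sigma(y)$.
\end{lemma}
\begin{proof}
(a) Cut $[0,T]$ at the wall crossings into blocks with modes $m_i$ and durations $\Delta_i$. While there are at least $2^M$ blocks, take $a<b$ from Lem.~\ref{lem:word} and merge blocks $a,\dots,b$ into one block of mode $m_a$. The modes still form a route, and the positions at the remaining cuts lie in its facets. The sum of the tolls and the terms $\Delta_iw(m_i)$ decreases by the removed tolls plus $\sum_{i=a}^b\Delta_i(w(m_i)-w(m_a))$, which is in $\Gamma$. When the process stops we have \eqref{eq:decomp}.

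(b) Fix $o_i$ in the relative interior of $F_i$ for $1\le i\le L$, and $o_{L+1}\in U_L$. Choose $c$ so that the ball of radius $4c$ about $o_i$ meets no wall except, for $i\le L$, that of $F_i$. By convexity the same is true of the ball of radius $4c\eps$ about $y_i'=(1-\eps)y_i+\eps o_i$. Take as centers the two points at distance $2c\eps$ from $y_i'$ along the normal to $F_i$, the one in $U_{i-1}$ first, and finally $y_{L+1}'$. The links of the polygon alternately stay in one cell and cross one facet, and the crossing links have length $O(\eps)$.
\end{proof}

Thus $W=\bigcup_\sigma f^\sigma(P^\sigma)$, the union over short routes, satisfies $W\subseteq V\subseteq W+\Gamma$. So $v^*$ exists and is the least of the lexicographic minima $v^\sigma$ of the maps $f^\sigma$. By (b), if $f^\sigma(y)=v^*$ then the unit-speed polygon through $y$ belongs to $X^*$. We now add the finitely many nonzero vectors $v^\sigma-v^*$ to $G$.

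The next lemma combines a dual solution with Hoffman's theorem, as is done for group-sparse regularizers (see~\cite{zhouso}). Its repeated use halves an exponent at each level, as in Sturm's bounds for linear matrix inequalities~\cite{sturm}.

\begin{lemma}\label{lem:growth}
Let $P$ be a nonempty polytope and $f(y)=b+\sum_iw_i|z_i(y)|$, with scalars $w_i\ge0$ and affine maps $z_i$. Then $Y=\arg\min_Pf$ is a polytope, and $f(y)-\min_Pf\ge c\dist(y,Y)^2$ on $P$, for some $c=c(P,f)>0$.
\end{lemma}
\begin{proof}
Fix $y^*\in Y$. The optimality condition gives vectors $\pi_i$ with $|\pi_i|\le w_i$ and $\pi_i\cdot z_i(y^*)=w_i|z_i(y^*)|$, such that the affine function $l(y)=\sum_i\pi_i\cdot(z_i(y)-z_i(y^*))$ is nonnegative on $P$. Then
\[
f(y)-f(y^*)=l(y)+\sum_i\bigl(w_i|z_i(y)|-\pi_i\cdot z_i(y)\bigr).
\]
The function $w_i|z|-\pi_i\cdot z$ is nonnegative. Its zero set $\Lambda_i$ is the whole space if $w_i=0$, the origin if $|\pi_i|<w_i$, and the ray through $\pi_i$ otherwise. On bounded sets the function is at least $c\dist(z,\Lambda_i)^2$. For a ray with unit direction $a$, this follows from $2|z|(|z|-a\cdot z)=\bigl|z-|z|a\bigr|^2$. Hence
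\[
Y=\{y\in P: l(y)=0,\ z_i(y)\in\Lambda_i\text{ for all }i\}
\]
is a polytope. Hoffman's theorem gives $\dist(y,Y)\le C\bigl(l(y)+\sum_i\dist(z_i(y),\Lambda_i)\bigr)$ on $P$. Square this inequality and use that $l$ is bounded on $P$.
\end{proof}

\begin{lemma}\label{lem:stable}
There are $c,C$ such that, whenever a plan $x$, weights $\alpha$ and a number $E$ satisfy
\[
\max\{\alpha\cdot(J(x)-v^*),\,B(\alpha)\}\le E\le c\alpha_K,
\]
we have $\na{J(x)-v^*}\le CE$ and $\dist_{BV}(x,X^*)\le C\sqrt{E/\alpha_K}$.
\end{lemma}
\begin{proof}
Take $c<1$. From $\alpha_{j+1}^2\le c\alpha_j\alpha_K$, downward induction gives $\alpha_K\le\alpha_{j+1}\le c\alpha_j$. So Lem.~\ref{lem:cone} applies.

Take $\sigma,y,g,\eta_i$ from Lem.~\ref{lem:reduce}(a), and put $h=f^\sigma(y)-v^\sigma$. Let $Y_0=P^\sigma$ and $Y_j=\arg\min_{Y_{j-1}}f_j^\sigma$. These sets are polytopes by Lem.~\ref{lem:growth}. The distances $\delta_j=\dist(y,Y_j)$ are bounded and nondecreasing, with $\delta_0=0$. The point of $Y_{j-1}$ nearest to $y$ is at distance at least $\delta_j-\delta_{j-1}$ from $Y_j$. Apply Lem.~\ref{lem:growth} at that point and use that $f_j^\sigma$ is Lipschitz. This gives constants $c_1,C_1$ with
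\[
h_j\ge c_1(\delta_j-\delta_{j-1})^2-C\delta_{j-1}\ge c_1\delta_j^2-C_1\delta_{j-1}.
\]
In particular $|h_j|\le h_j+2C_1\delta_{j-1}$, and so
\[
|h_j|+c_1\delta_j^2\le2h_j+3C_1\delta_{j-1}.
\]
Multiply by $\alpha_j$ and sum over $j$, using for $j\ge2$ that
\[
3C_1\alpha_j\delta_{j-1}\le c_1\alpha_{j-1}\delta_{j-1}^2+\frac{9C_1^2}{4c_1}\,\frac{\alpha_j^2}{\alpha_{j-1}}.
\]
The squares telescope, leaving
\[
\na{h}+c_1\alpha_K\delta_K^2\le2\,\alpha\cdot h+CB(\alpha).
\]
By \eqref{eq:decomp}, $J(x)-v^*=h+g'$, where
\[
g'=(v^\sigma-v^*)+g+\sum_i\eta_iw(m_i)
\]
is a sum of three elements of $\Gamma$. Adding $2\,\alpha\cdot g'$ to both sides, we get
\begin{equation}\label{eq:master}
\na{h}+c_1\alpha_K\delta_K^2+2\,\alpha\cdot g'\le CE.
\end{equation}
Since $\na{g'}\le3\,\alpha\cdot g'$, the first claim follows.

By \eqref{eq:master} and Lem.~\ref{lem:cone}, each of $\delta_K^2$, $\eta=\sum_i\eta_i$ and $|v^\sigma-v^*|$ is at most $CE/\alpha_K$. There are finitely many $v^\sigma$, so $v^\sigma=v^*$ if $c$ is small. The point $y^*\in Y_K$ nearest to $y$ therefore defines a polygon $x^*\in X^*$.

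Let $a_i$ and $a_i^*$ be the unit directions of the $i$-th links of $y$ and $y^*$, chosen arbitrarily for links of length zero. Then
\begin{gather*}
\int_{t_i}^{t_{i+1}}|\dot x-a_i|^2\le\int_{t_i}^{t_{i+1}}(2-2a_i\cdot\dot x)=2\eta_i,\\
(t_{i+1}-t_i)|a_i-a_i^*|\le2\eta_i+C\delta_K.
\end{gather*}
The durations of corresponding blocks of $x$ and $x^*$ differ by $O(\eta+\delta_K)$, and the total durations $T,T^*$ lie between positive constants. After rescaling to $[0,1]$, the two trajectories are therefore in blocks with the same index $i$ outside a set of measure $O(\eta+\delta_K)$. There their derivatives are $T\dot x$ and $T^*a_i^*$. The Cauchy--Schwarz inequality gives $\|x-x^*\|_{BV}\le C(\sqrt\eta+\delta_K)$.
\end{proof}

In the next three proofs, the balls are those of Lem.~\ref{lem:reduce}(b) for a fixed $y$ with $f^\sigma(y)=v^*$.

\begin{proof}[Proof of Thm.~\ref{thm:main}(i)]
The probability that some ball contains no sample is at most $C\exp(-cn\eps^d)$. This is summable if $\eps$ is a large multiple of $(\log n/n)^{1/d}$. So almost surely, for all large $n$, $\K$ contains a plan with cost within $C\eps$ of $v^*$, and $\alpha\cdot(J(x_n)-v^*)\le C\alpha_1\eps\le C$. Also $B(\alpha)=K-1$ and $\alpha_K\to\infty$. Apply Lem.~\ref{lem:stable} with $E$ constant.
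\end{proof}

\begin{proof}[Proof of sufficiency in Thm.~\ref{thm:sharp}]
Choose $E=o(\alpha_K)$ with $\alpha_1n^{-1/d}+B(\alpha)=o(E)$. As in Lem.~\ref{lem:stable}, the weights are eventually decreasing in $j$. Let $\eps$ be a small multiple of $E/\alpha_1$. Then $n\eps^d\to\infty$. With probability tending to one all balls contain samples, and then $\alpha\cdot(J(x_n)-v^*)\le E$. Apply Lem.~\ref{lem:stable}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(ii)]
We adapt the covering argument of~\cite{kf,fmt}, taking care that no wall is crossed an extra time. Put $\eps=(\log n)^{-1/(2d)}$ and $r=r_n=o(\eps)$. Fix $\chi\in(0,1/2)$ with
\[
a:=\zeta_d\bigl((1-\chi)\gamma/2\bigr)^d/\mu(\Sp)>1/d.
\]
Consider the polygon through the centers of the balls. It keeps distance $c\eps$ from the walls, except that each crossing link meets one wall at a right angle at its midpoint. Mark $O(1/r)$ points on it, including its vertices, with consecutive marks at most $\chi r$ apart. We can do this so that every mark is at least $\chi r/2$ from the walls and only $O(1)$ marks are within $r$ of a wall.

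Move each mark other than $s_{init}$ to its nearest sample, at distance $D_i$. Except with probability $Cn^{1/d-a}+Cn^{-c}$, all $D_i$ are at most $(1-\chi)r/2$, and those of the marks within $r$ of a wall are less than $\chi r/2$. In that case every mark stays in its cell, and consecutive marks end up within distance $r$. They form a plan in $\K$ with the same route, and the cost changes by at most $C(r+\sum_iD_i)$.

Since $\Sp$ is a box, $\PP(D_i>t)\le\exp(-cnt^d)$, so the $L^{4d}$ norm of $D_i$ is $O(n^{-1/d})$. By Minkowski's inequality, that of $\sum_iD_i$ is $O(n^{-1/d}/r)=O(\eps^2)$. Hence $\PP(\sum_iD_i>\eps)\le C\eps^{4d}=C(\log n)^{-2}$.

All these probabilities are summable over the powers of two, and edges are never deleted. So almost surely, for all large $n$, $\K$ contains a plan with cost within $C\eps$ of $v^*$. As $\alpha_1=1/\eps$ and $B(\alpha)=K-1$, Lem.~\ref{lem:stable} applies with $E$ constant.
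\end{proof}

\subsection{The Dubins Car}

A car cannot always join two states of a cell without leaving it, so we make shortcuts only over short times. Fix $\tau\le1/10$ such that nonparallel walls form angles greater than $2\tau$ and distinct parallel walls are more than $2\tau$ apart. An \emph{elementary piece} consists of a unit-radius arc, a segment and a unit-radius arc, any of which may be empty, with total duration at most $\tau$. The first assertion below is a local form of Dubins' theorem.

\begin{lemma}\label{lem:arc}
Let $x$ have duration in $(0,\tau]$. The shortest trajectory $\bar x$ with the same end states is unique and is an elementary piece, and $\bar x=x$ if $x$ is an elementary piece. In any coordinates in which the initial heading lies in $[-\tau,\tau]$, the range of $\xi_2$ on $\bar x$ is contained in its range on $x$. If both end headings are $0$, then $\xi_2$ is monotone on $\bar x$.
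\end{lemma}
\begin{proof}
In such coordinates every competitor of duration at most $\tau$ is a graph over one and the same interval of $\xi_1$. Its profile $\psi=\sin\theta$ satisfies $d\psi/d\xi_1=u$. Conversely, every $1$-Lipschitz profile with $|\psi|<1$ defines a trajectory. In terms of the slope $\phi=\psi/\sqrt{1-\psi^2}$, the rise is $\int\phi$ and the duration is $\int\sqrt{1+\phi^2}$.

Let $\psi$ be the profile of $x$. For $\beta$ in its range, let $\psi_\beta$ go from the initial value of $\psi$ to $\beta$ with derivative $\pm1$, stay at $\beta$, and go to the final value with derivative $\pm1$. The two ramps fit in the interval because $\psi$ takes the value $\beta$. At every point, $\psi_\beta$ lies between $\beta$ and the profile of any competitor. In particular $\psi_\beta\le\psi$ for $\beta=\min\psi$, and $\psi_\beta\ge\psi$ for $\beta=\max\psi$. So some $\beta$ gives the correct rise.

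The function $\sqrt{1+\phi^2}-\beta\phi$ is strictly convex in $\phi$ and is least where the profile equals $\beta$. Thus $\psi_\beta$ minimizes it pointwise, and uniquely, among competitors. All competitors have the same rise, so $\psi_\beta$ is the profile of the unique shortest one. The profile of an elementary piece is already of this form.

On an increasing initial ramp we have $\psi_\beta\ge\psi$, so $\bar x$ lies on or above $x$ there. On an increasing final ramp we have $\psi_\beta\le\psi$, and integrating backwards gives the same conclusion. On the remaining interval $\bar x$ is concave, so its height is least at an end of that interval. This proves the lower bound on $\xi_2$, and the upper bound is symmetric. If both end headings are $0$, then $\psi_\beta$ does not change sign.
\end{proof}

Call a wall \emph{grazing} at a state if it is within distance $\tau$ of the position and within angle $\tau$ of the heading. At most one wall is grazing. Along any trajectory of duration at most $\tau$ from that state, every other wall is out of reach or has strictly monotone signed distance. Applying Lem.~\ref{lem:arc} with the $\xi_1$-axis along the grazing wall, if there is one, we see that
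\begin{equation}\label{eq:stay}
\text{if $x$ stays in one cell, then so does $\bar x$.}
\end{equation}

Call a plan \emph{$N$-simple} if it consists of at most $N$ elementary pieces, each with duration less than $\tau$, a segment of positive length, and end states off the walls.

\begin{lemma}\label{lem:dubins}
There is $N$ such that, for every plan $x$ and $\eps>0$, some $N$-simple plan $x'$ has $\dist(J(x)-J(x'),\Gamma)<\eps$.
\end{lemma}
\begin{proof}
Divide $x$ into at most $\lceil\bar T/\tau\rceil$ windows of duration at most $\tau$. In a window, each wall that is not grazing at its first state is crossed at most once. Suppose that $2^M+1$ consecutive crossings in the window are all of the grazing wall, which we take as the $\xi_1$-axis. They bound $2^M$ excursions, each with a single mode. Choose excursions $a<b$ by Lem.~\ref{lem:word}. Each contains an instant at which $|\xi_2|$ is largest, and there the heading is $0$.

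Replace the part between these two instants by the shortest trajectory. Its ends lie in the same cell. It does not meet the grazing wall, because $\xi_2$ is monotone on it by Lem.~\ref{lem:arc}. It meets no other wall either, because the new window still has duration at most $\tau$. So we obtain a plan that remains in mode $m_a$ on this part. Let $\Delta_i$ be the times spent in the modes of the removed part. The cost decreases by the sum of $\sum_i\Delta_i(w(m_i)-w(m_a))$, the removed tolls, and the time saved multiplied by $w(m_a)$. This vector is in $\Gamma$. The number of crossings decreases as well. After finitely many such steps, it is bounded in terms of $M$, $\bar T/\tau$ and the number of walls.

Now cut the plan at a time $\eps'$ before and after each crossing. Cut it further into a bounded number of parts of duration less than $\tau$, and replace each part by the shortest trajectory. By \eqref{eq:stay}, a part inside a cell stays there, and its cost decreases by an element of $\Gamma$. For small $\eps'$, the replacement of a crossing part is transversal to the same wall and meets no other wall. It therefore crosses exactly once, and its cost changes by $O(\eps')$.

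Finally, give each empty segment a small positive length. The position changes little in $C^1$. This preserves the transversal crossings, the route and the inequality $T<\bar T$, and it changes the cost as little as we wish.
\end{proof}

We next use the \L ojasiewicz inequality to choose penalties, an idea familiar from exact penalization~\cite{lpr}.

\begin{proof}[Proof of Thm.~\ref{thm:main}(iii)]
\emph{Step 1: the optimum.} An $N$-simple plan with $L$ pieces is described by its route and by the vector $z\in\Real^{3L}$ of its signed turning angles and segment lengths. Each piece crosses each wall a bounded number of times, so finitely many routes occur. For a given $L$ and route, let $\Omega$ be the set of these vectors. It is bounded. Since crossings are transversal, $\Omega$ is open and $J$ is continuous on it.

The state at time $t$ is a definable function of $(z,t)$. Hence $\Omega$, the crossing times and $J$ are definable. Let $W$ be the closure of the union of the sets $J(\Omega)$. It is compact and definable, and $W\subseteq V\subseteq W+\Gamma$ by Lem.~\ref{lem:dubins}. So $v^*$ exists and lies in the closure of one $J(\Omega)$. Fix this $\Omega$.

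\emph{Step 2: a good plan in $\K$.} Let $\Phi:\Omega\to\Real^{3L}$ give the end states of the pieces. It is continuous, and it is injective by Lem.~\ref{lem:arc} because the segments have positive length. By invariance of domain it is open.

Let $r(\eps)$ be the supremum of those $r\le1$ for which
\[
\Phi\bigl(\{z\in\Omega:|J(z)-v^*|<\eps,\ J_K(z)<\bar T-r\}\bigr)
\]
contains a product of $L$ balls of radius $r$. This function is positive and definable. By (S1), $r(\eps)>\eps^p$ for some $p\ge2$ and all small $\eps$. We are free to enlarge $p$.

Take $\eps=n^{-1/(4p)}$ and balls of radius $n^{-1/4}$. Except with the summable probability $N\exp(-cn^{1/4})$, each ball contains a sample. By Lem.~\ref{lem:arc}, ${\tt Steer}$ joins these samples by the corresponding elementary pieces. The counter reaches at most $n-n^{3/4}/\bar T+N\le n$. Put $\rho_0=1/(4p)$, so that $\alpha_1\eps\le1$ for large $n$ under either choice of $\rho$. If $x_n$ has $N_n$ edges, then almost surely, for all large $n$,
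\begin{equation}\label{eq:upper}
\alpha\cdot(J(x_n)-v^*)+N_n\le K+N.
\end{equation}

\emph{Step 3: the costs.} Let $h\in W-v^*$. Then $h_1\ge0$, and the negative part $h_j^-$ vanishes whenever $h_1=\dots=h_{j-1}=0$. By (S2), if $p$ was chosen large enough, then for $j\ge2$
\[
h_j^-\le C\Bigl(\sum_{i<j}|h_i|\Bigr)^{1/p}\le C\bigl(\na{h}/\alpha_{j-1}\bigr)^{1/p}.
\]
Since $\alpha_j=\alpha_{j-1}^\rho\le\alpha_{j-1}^{1/p}$, we obtain
\[
\na{h}=\alpha\cdot h+2\sum_j\alpha_jh_j^-\le\alpha\cdot h+C\na{h}^{1/p}.
\]
Hence $\na{h}\le2\,\alpha\cdot h+C$. For both choices of $\rho$ we have $\alpha_K\to\infty$ and $\alpha_{j+1}/\alpha_j\to0$, so Lem.~\ref{lem:cone} applies. Write $J(x_n)-v^*=h+g$ with $h\in W-v^*$ and $g\in\Gamma$. Then
\begin{align*}
\na{J(x_n)-v^*}&\le\tfrac32\na{h}+3\,\alpha\cdot g\\
&\le3\,\alpha\cdot(J(x_n)-v^*)+C.
\end{align*}
With \eqref{eq:upper} this yields $\na{J(x_n)-v^*}+3N_n\le C$. This proves the bound on the costs, and it also bounds $N_n$.

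\emph{Step 4: the trajectory.} The control of $x_n$ thus takes values in $\{-1,0,1\}$ on a bounded number of intervals. Since $T<\bar T$, only finitely many pairs of a control pattern and a route can occur. For each pair, let $Z$ be the closure of the set of all $(z,J)$, where $z$ now lists the interval lengths of a plan with that pattern and route, and $J$ is its cost. The set $Z$ is compact and definable.

Let $Z^*$ be the part of $Z$ on which $J=v^*$. If $Z^*$ is empty, the pair does not occur for large $n$, because $J(x_n)\to v^*$. Otherwise (S2) gives $\dist((z,J),Z^*)\le C|J-v^*|^\nu$ on $Z$ for some $\nu>0$.

The total duration lies in $[c,\bar T]$. So the rescaled switching times are Lipschitz in $z$, and the rescaled $\dot\theta$ is Lipschitz in $z$ as an element of $L^1$. It follows that the trajectory is Lipschitz in $z$ in the $BV$ norm. In particular, each point of $Z^*$ defines an element of $X^*$. Taking the least $\nu$ over the pairs, we get $\dist_{BV}(x_n,X^*)\le C\alpha_K^{-\nu}$.
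\end{proof}

\subsection{Computational Complexity}

For a fixed instance, each edge has a timed word of bounded length. With $r_n=\infty$, the first $n$ iterations make $O(n^2)$ calls to ${\tt Steer}$. One search takes $O(n^2)$ operations for (H), and $O(n^3)$ for (D), whose product is acyclic.

For (H), polynomial rates are also possible with the $O(\log n)$ calls per iteration of~\cite{source}. Use the radius in (ii), and in addition connect all pairs among $s_{init}$ and the first $\lfloor\sqrt n\rfloor$ samples. This adds $O(n)$ edges in total. The proof of (i) only needs one good plan in $\K$, so (i) holds with $n$ replaced by $\lfloor\sqrt n\rfloor$ in the weights. Searching only when $n$ is a power of two changes the bounds by constant factors. Steering and searching then take expected amortized time $O(\log n)$ per iteration.

\section{Examples}\label{sec:examples}

All examples use vehicle (H) in a box without obstacles. Every rule has weight one and forbids a region, so its level of unsafety is the time spent there.

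\subsection{Failure of the Lexicographic Comparison}

Let $\Sp=[-3,3]^2$ and $s_{init}=(-2,0)$, and let the goal be $\{\xi_1\ge2\}$. Divide the strip $\{|\xi_1|<1\}$ into three differently labeled parts, $\xi_2\le-1$, $|\xi_2|<1$ and $\xi_2\ge1$. The first rule forbids the whole strip. The second rule, of lower priority, forbids its two lower parts.

The first level forces a horizontal crossing, the second forces its height to be at least $1$, and time selects height $1$. The unique optimum $x^*$ is thus the polygon through $(-2,0)$, $(-1,1)$ and $(2,1)$.

In this subsection we follow the conventions of~\cite{source}. An edge may contain at most one label change, and a rule charges the full duration of each edge that ends in its forbidden region. Charging the edges that start there makes no difference to the proof. The output specified in~\cite[Prob.~9]{source} is a lexicographically best trace.

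\begin{proposition}\label{prop:false}
In this example, for all deterministic connection radii and every $n$, that output $x_n$ satisfies
\[
\PP\bigl(\|x_n-x^*\|_{BV}<\tfrac12\bigr)\le\tfrac12.
\]
Hence $\PP(x_n\to x^*)\le1/2$, and~\cite[Thm.~16]{source} is false.
\end{proposition}
\begin{proof}
Every trace to the goal has a vertex in the strip. Let $A^+$ be the event that some trace minimizing the first level has all its strip vertices in $\{\xi_2>0\}$. Define $A^-$ in the same way with $\{\xi_2<0\}$. Reflection in the $\xi_1$-axis preserves the law of the graph, the start, the goal and the first-level charges. So $\PP(A^+)=\PP(A^-)$.

On $A^+\cap A^-$, two traces have the same first-level charge, and one of them has a charged edge whose endpoint in the strip is not on the other. Thus a nontrivial integer combination of the distances between distinct vertices vanishes. Fix such a combination and a pair $\{s,s'\}$ with a nonzero coefficient, where $s$ is a sample. As a function of $s$, the combination is analytic on the connected complement of the other vertices, and it is not differentiable at $s'$. So it is not identically zero, and its zero set is null. There are countably many combinations, so $\PP(A^+\cap A^-)=0$ and $\PP(A^+)\le1/2$.

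If $\|x_n-x^*\|_{BV}<1/2$, the uniform distance is also less than $1/2$. Each strip vertex is then closer than $1/2$ to a point of $x^*$ with $\xi_1>-3/2$. Such points have $\xi_2\ge1/2$, so $A^+$ occurs. The last claim follows from Fatou's lemma.
\end{proof}

The sketch in~\cite{source} assumes that the optimal level of unsafety is eventually attained exactly. Here it is not, and arbitrarily small sampling errors at the first level decide where the strip is crossed. This obstruction is different from the gap concerning the order of samples found in~\cite{solovey}, since it persists under an exact graph search.

\subsection{Necessary Conditions on the Weights}\label{sec:necessity}

We return to Alg.~\ref{alg} with $r_n=\infty$ and complete the proof of Thm.~\ref{thm:sharp}. Normalize $\alpha_K=1$, and assume that $J(x_n)\to v^*$ in probability on all instances. Let $\Sp=[-4,4]^d$, $s_{init}=0$ and $e_1=(1,0,\dots,0)$. Levels that are not mentioned have zero cost, and omitted coordinates are zero. Segments between $s_{init}$ and samples, or between two samples, are almost surely regular. The symbols $O_{\PP}$ and $o_{\PP}$ denote orders in probability.

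\paragraph*{Case 1: $\alpha_j\to\infty$ for $j<K$}
Suppose that $\alpha_j\le b$ along a subsequence, where $b\ge1$. At level $j$ forbid $\{1-1/(2b)<\xi_1<1\}$, and let the goal be $\{\xi_1>1\}\cup\{\xi_1<-2\}$. Then $v_j^*=0$. Plans that end on the left have weighted cost at least $2$. A single edge to a goal sample near $e_1$ costs at most $3/2+o_{\PP}(1)$. So $J_j(x_n)\ge1/(2b)$ with probability tending to one along the subsequence, a contradiction.

\paragraph*{Case 2: $\alpha_jn^{-1/d}\to0$ for $j<K$}
Suppose that $\alpha_jn^{-1/d}\ge b>0$ along a subsequence. At level $j$ forbid $\{\xi_1>-1\}$, and let the goal be
\[
\Bigl\{\xi_1-1>\sum_{i\ge2}|\xi_i|\Bigr\}\cup\{\xi_1<-2\}.
\]
Then $v_j^*=v_K^*=1$, while plans that end on the left have $J_K\ge2$. A plan that ends at a point $\xi$ on the right has $J_j\ge\xi_1\ge1+|\xi-e_1|/2$.

Put $R=2+8/b$. With probability bounded away from zero, no sample is within $Rn^{-1/d}$ of $e_1$. Every plan in $\K$ that ends on the right then has weighted cost at least
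\[
\alpha_j(1+Rn^{-1/d}/2)+1\ge\alpha_j(1+n^{-1/d})+5.
\]
With probability tending to one, some sample has $-3<\xi_1<-2$ and lies within $n^{-1/(2d)}$ of the $\xi_1$-axis. The edge to it costs at most $\alpha_j(1+n^{-1/d})+4$. So $J_K(x_n)\ge2$ with probability bounded away from zero along the subsequence, a contradiction.

\paragraph*{Case 3: $\alpha_{j+1}^2/\alpha_j\to0$ for $j\le K-2$}
Suppose that $\alpha_{j+1}^2\ge b^2\alpha_j$ along a subsequence, where $0<b\le1$. Put $\omega=b^2/128$. At level $j$ forbid the slab $\{|\xi_1|<1\}$. At level $j+1$ forbid the part of the slab in which $\xi_1>1/2$ or $\xi_1+\xi_2<-1/2$. Let the goal be $\{\xi_1>1\}\cup\{\xi_1<-1-\omega\}$.

Plans that end on the right satisfy $(J_j,J_{j+1},J_K)\ge(1,\frac12,1)$ in each coordinate, and equality is approached. If plans end on the left and have $J_j\to1$, their parts before leaving the slab converge to the segment from $0$ to $-e_1$. They therefore have $\liminf J_{j+1}\ge1/2$ and $J_K\ge1+\omega$. So $v^*$ has the coordinates $(1,\frac12,1)$. By the assumed convergence, with probability tending to one $x_n$ ends on the right, and then $\alpha\cdot(J(x_n)-v^*)\ge0$.

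For small $t>0$, the segment from $0$ to $(1+\omega)(-1,t)$ has $J_j\le1+t^2/2$, $J_K\le1+\omega+t^2$ and
\[
J_{j+1}=\sqrt{1+t^2}\Bigl(1-\frac1{2(1-t)}\Bigr)\le\frac12-\frac t4.
\]
Take $t=b/(8\sqrt{\alpha_j})$, which tends to zero by Case~1. For large $n$ in the subsequence,
\[
\alpha\cdot(J-v^*)\le\alpha_jt^2-\alpha_{j+1}t/4+\omega\le-\omega.
\]
Moving the endpoint to the nearest goal sample changes $J$ by $O_{\PP}(n^{-1/d})$. By Case~2 this changes $\alpha\cdot J$ by $o_{\PP}(1)$. The resulting edge is better than $x_n$, a contradiction.

The last term of $B(\alpha)$ is $1/\alpha_{K-1}$, so Cases 1--3 prove~\eqref{eq:iff}.

\paragraph*{Case 4: the rate}
Let $K\ge3$ and assume \eqref{eq:iff}. Then $\alpha_{j+1}^2=o(\alpha_j)$ and $\alpha_1=o(n^{1/d})$, so
\begin{equation}\label{eq:cap}
a:=\alpha_{K-1}=o\bigl(n^{1/(d2^{K-2})}\bigr).
\end{equation}
In particular $a^2n^{-1/d}\to0$, while $a\to\infty$. At level $K-1$ forbid $\{\xi_1<1\}$, and let the goal be $\{\xi_1>1,\ \xi_1+\xi_2>2\}$. Every plan has $J_{K-1}\ge1$, and $J_{K-1}\to1$ forces the first exit point to tend to $e_1$. Hence $v_{K-1}^*=1$ and $v_K^*=1+1/\sqrt2$.

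With $t=1/(4a)$, the polygon through $0$, $(1,t)$ and $(1,t)+\frac{1-t}2(1,1)$ satisfies
\[
\alpha\cdot(J-v^*)\le at^2-t/2=-1/(16a).
\]
Move its last two vertices to nearby samples, the last one in the goal. This changes the weighted cost by $O_{\PP}(an^{-1/d})=o_{\PP}(1/a)$. Since $J_{K-1}(x_n)\ge v_{K-1}^*$, with probability tending to one
\[
J_K(x_n)-v_K^*\le\alpha\cdot(J(x_n)-v^*)\le-1/(32a).
\]
Together with \eqref{eq:cap}, this completes the proof of Thm.~\ref{thm:sharp}.\hfill$\square$

\section{Conclusions}

Choosing the lexicographically best sampled trace does not in general lead to the minimum-violation trajectory. In polyhedral environments, a weighted sum with suitably separated weights does so for holonomic vehicles and for Dubins cars with a deadline, with a rate at every priority level. For holonomic vehicles with all pairs of samples connected, \eqref{eq:iff} describes exactly the weights that converge in probability on every instance.

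Our constants depend on the instance and can be large when routes nearly tie, and our lower bound applies only to weighted sums. We have not treated general dynamics, curved boundaries, or labels that depend on the heading, such as the direction rule of~\cite{source}.

\end{document}
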